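# Lossless Clustering in Decentralized POMDPs: A Proof by Resampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oliehoek, Whiteson and Spaan showed that two probabilistically equivalent histories in a finite, finite-horizon Dec-POMDP are best-response equivalent and can be merged without loss of value. We derive this theorem from one observation: an agent may forget which of the two histories occurred and decide the matter by a coin toss. The value of any policy with the given past is then an average of the values of two clustered policies, and both conclusions follow. The proof needs neither backward induction nor beliefs over other agents' policies. It covers the Dec-POMDP itself and the Bayesian game for one stage. For the game, the optimal policy that defines the payoffs must break ties consistently, as the original proof tacitly assumes. We show that this can always be arranged and cannot be omitted.

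**General Terms:** Theory

**Keywords:** Decentralized POMDPs, history clustering, sufficiency

## 1. INTRODUCTION

An agent that cannot see the state of its environment must decide how much of its past to remember. In a team the question is delicate, because an observation that says nothing about the state may still say something about a teammate. The decentralized POMDP (Dec-POMDP) is the standard model for such teams. Solving it optimally is intractable in general [2], so planners benefit from any distinction between histories that they can safely ignore.

Emery-Montemerlo et al. represented each stage of a Dec-POMDP by a Bayesian game [4] and merged histories in these games heuristically [5]. Oliehoek, Whiteson and Spaan [12, Theorem 5] showed that merging is lossless when the histories are *probabilistically equivalent*. Their proof propagates the equivalence forward in time and then equates optimal Q-values by backward induction. The simplest earlier proof we know is that of Oliehoek, Spaan, Amato and Whiteson [10, Section 3.1]. It shows that equivalent histories induce the same *multiagent belief* [7] over states and the other agents' future policies, and that this belief determines the best response. Koops et al. [8] also rely on [7] for their variant with sliding-window memory.

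These proofs compare what the agent can achieve after one history with what it can achieve after the other. In this paper we avoid that comparison. We keep the policy fixed, let the agent redraw its history at random, and check that one distribution is unchanged.

The device is classical. Halmos and Savage [6] and Bahadur [1] justify sufficient statistics by regenerating the discarded data at random. Tang et al. [13] likewise treat surplus information in dynamic games as private randomization, under a condition imposed at every stage and for every strategy profile. Our contribution is to see that a single such draw, at one stage and under one past policy, proves the clustering theorem.

## 2. THE DEC-POMDP MODEL

A Dec-POMDP has $n$ agents, stages $0,\dots,h-1$, and finite sets of states, actions and observations. The first state is drawn from $b^0$. When joint action $a$ is taken in state $s$, the team earns $R(s,a)$, the next state $s'$ is drawn from $T(\cdot\mid s,a)$, and a joint observation is drawn from $O(\cdot\mid a,s')$.

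Each agent $j$ keeps a record $\theta_j$ of its own observations, called its *history*. A pure policy $\pi_j$ maps histories to actions. Everything below holds unchanged if histories also list the agent's own actions. The *value* $V(\pi)$ of a joint policy is its expected total reward.

To execute $\pi$, each agent repeatedly looks up the action for its record and appends the observation it then receives. Thus the pair $(s,\theta)$, consisting of the state and all the records, is a Markov chain, and the reward $R(s,\pi(\theta))$ is a function of this pair.

Fix a stage $t$ and a pure *past joint policy* $\varphi$ for stages $0,\dots,t-1$. With $b^0$, it determines the distribution $P(s,\theta)$ at stage $t$, known as the plan-time statistic [9] or occupancy state [3]. An agent's *types* are its stage-$t$ histories of positive probability. An *extension* is a joint policy that agrees with $\varphi$ before stage $t$. It is *optimal* if it maximizes $V$ among extensions.

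## 3. DEC-POMDPS VIA BAYESIAN GAMES

The theorem in [12] is phrased in terms of a Bayesian game (BG), which we now recall. Given an extension $\pi$, let $Q^\pi(\theta,a)$ be the expected reward from stage $t$ onward, given $\theta$, when the team takes $a$ and follows $\pi$ afterward. In the game $B(\pi)$, each agent $j$ chooses a map $\beta_j$ from types to actions, and the team receives

$$\sum_\theta P(\theta)\,Q^\pi(\theta,\beta(\theta)). \tag{1}$$

Write $\pi[\beta]$ for $\pi$ with its stage-$t$ actions replaced by $\beta$. Then (1) equals $V(\pi[\beta])$ minus the expected reward before stage $t$, which is a constant. So $B(\pi)$ is the problem of maximizing $V$ over the policies $\pi[\beta]$. The optimal Q-value function is $Q^*=Q^{\pi^*}$ for an optimal extension $\pi^*$.

To *merge* two types $x,y$ of agent $i$ in a game with payoff $u$, replace them by a type $c$ with $P(c,\theta_{\neq i})=P(x,\theta_{\neq i})+P(y,\theta_{\neq i})$ and

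$$P(c,\theta_{\neq i})\,u(c,\theta_{\neq i},a)=\sum_{\theta_i\in\{x,y\}}P(\theta_i,\theta_{\neq i})\,u(\theta_i,\theta_{\neq i},a).$$

This only collects terms in (1). The merged game is therefore the original game restricted to $\beta_i(x)=\beta_i(y)$.

A *best response* of agent $i$ maximizes the value when the other agents' policies are fixed. It makes a choice at each type $\theta_i$: an action in the BG, or a continuation $w\mapsto\pi_i(\theta_iw)$ in the Dec-POMDP, where $w$ ranges over suffixes. That choice matters only when $\theta_i$ occurs. Hence a choice is optimal conditional on $\theta_i$ exactly when some best response makes it. Two types are *best-response equivalent* (BRE) if they have the same optimal choices, whatever the other agents' policies from stage $t$ onward.

## 4. LOSSLESS CLUSTERING

### 4.1 Probabilistic Equivalence Criterion

Let $x\neq y$ be types of agent $i$. Write $z=(s,\theta_{\neq i})$ for the state and the other agents' histories at stage $t$.

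**Criterion 1 (Probabilistic equivalence [12]).** *The types $x$ and $y$ are probabilistically equivalent (PE) if $P(z\mid x)=P(z\mid y)$ for all $z$.*

**Definition 1.** An extension $\pi$ is *clustered* if $\pi_i(xw)=\pi_i(yw)$ for every suffix $w$, including the empty one. For any extension $\pi$, let $\pi^x$ be the extension in which agent $i$ reads $y$ as $x$. That is,

$$\pi^x_i(yw)=\pi_i(xw)\quad\text{for all } w,$$

and all other entries are those of $\pi$. Define $\pi^y$ symmetrically. Both $\pi^x$ and $\pi^y$ are clustered.

### 4.2 Proof of Lossless Clustering

Lemma 1 expresses the value of $\pi$ as an average. Theorem 2 follows by applying it to a maximizer.

**Lemma 1 (Resampling).** *Let $x,y$ be PE and put $\lambda=P(x)/(P(x)+P(y))$. Every extension $\pi$ satisfies*

$$V(\pi)=\lambda V(\pi^x)+(1-\lambda)V(\pi^y). \tag{2}$$

PROOF. Toss an independent coin that shows $x$ with probability $\lambda$ and $y$ otherwise. Execute $\pi$ with one intervention: just before acting at stage $t$, if agent $i$'s record is $x$ or $y$, overwrite it with the outcome of the coin. Given that outcome, the team acts according to $\pi^x$ or $\pi^y$. So its expected total reward is the right side of (2).

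After the intervention, the probability of $z$ together with record $x$ is, by PE,

$$\lambda\,\big[P(x)P(z\mid x)+P(y)P(z\mid y)\big]=P(x)P(z\mid x),$$

just as it was before. The same holds for $y$, and other records are untouched. The Markov chain of $\pi$ therefore continues from an unchanged distribution. Earlier rewards are unaffected, so the expected total reward is also $V(\pi)$. □

**Theorem 2 (Lossless clustering).** *Let $x,y$ be PE.*

*(a) In the Dec-POMDP, $x$ and $y$ are BRE, and some optimal extension is clustered.*

*(b) Let $\pi^\ast$ be any clustered optimal extension. In the game $B(\pi^\ast)$, the types $x$ and $y$ are BRE, and merging them preserves the optimal value. Thus every optimal solution of the merged game is optimal in the original game.*

PROOF. Since $0<\lambda<1$, equation (2) gives:

> (∗) If $\pi$ maximizes $V$ over a set of extensions that contains $\pi^x$ and $\pi^y$, then both of these maximize it too.

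(a) Applied to the set of all extensions, (∗) yields a clustered optimal extension. Next apply it to the extensions with a given $\pi_{\neq i}$. Whatever a best response $\pi_i$ chooses at $x$, the best response $\pi_i^x$ chooses at $y$, and symmetrically. So $x$ and $y$ are BRE.

(b) Because $\pi^*$ is clustered, passing from $\pi=\pi^*[\beta]$ to $\pi^x$ or $\pi^y$ changes only $\beta_i$. The argument of (a) therefore applies within the set of policies $\pi^*[\beta]$. It gives BRE and an optimal $\beta$ with $\beta_i(x)=\beta_i(y)$. □

*Remark 1.* Choosing $\pi^*$ clustered in (b) is only a matter of breaking ties, by (a). The proof in [12] makes this choice tacitly: passing from its equation (16) to (15) uses that $\pi^*$ selects the same action after both extended histories. The appendix shows that (b) is false for an arbitrary optimal $\pi^*$.

*Remark 2.* Equality of Q-values [12, Lemma 4] was not needed, but it is now immediate. By PE, the joint types $(x,\theta_{\neq i})$ and $(y,\theta_{\neq i})$, if possible at all, induce the same distribution over states. A clustered $\pi^*$ behaves identically after both, so $Q^*(x,\theta_{\neq i},a)=Q^*(y,\theta_{\neq i},a)$.

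## 5. CLUSTERING ALL PAIRS AT ONCE

A planner merges many pairs, for several agents and at several stages. One choice of $\pi^*$ serves for all of them. Order the actions and observations. List the entries of a joint policy by agent, then by length of history, then alphabetically, and compare joint policies lexicographically.

**Corollary 3 (One policy for all pairs).** *Let $\pi^\ast$ be the lexicographically first optimal extension, and let $t\le k<h$. Then $\pi^\ast$ is clustered for every pair of stage-$k$ types of any agent that are PE under the first $k$ stages of $\pi^\ast$.*

PROOF. Suppose this fails for types $x,y$ of agent $i$. Let $w$ be the first suffix with $\pi^*_i(xw)\neq\pi^*_i(yw)$, say $\pi^*_i(xw)<\pi^*_i(yw)$. By (∗) at stage $k$, the policy $(\pi^*)^x$ has the same value as $\pi^*$. It extends $\varphi$ and precedes $\pi^*$, a contradiction. □

With $k=t$, we obtain a single $Q^*$ for which Theorem 2(b) holds for every PE pair. With $t=0$, we see that an optimal policy of the whole Dec-POMDP survives when PE histories are merged at every stage and never separated again.

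## 6. DISCUSSION

The three proofs reach losslessness by the following routes.

| Proof | Steps from PE to losslessness |
|---|---|
| Original [12] | Forward propagation of PE; equal Q-values by backward induction; BRE; reduction of the game |
| Journal [10] | Sub-tree policies and their values; best responses in terms of multiagent beliefs; equality of those beliefs; BRE; reduction of the game |
| This paper | Identity (2); reduction of the game |

All three use the Markov property of the model, and in all three the reduction of the game is the collecting of terms in Section 3. The saving comes before that step. The earlier proofs need a description of the value of each continuation after each history. Lemma 1 compares two executions of the *same* policy from the *same* distribution, so no continuation has to be evaluated. Best-response equivalence is no longer a step toward losslessness, since both follow from (∗).

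## 7. CONCLUSIONS

Probabilistic equivalence says that the distinction between two histories is a private coin toss. Tossing the coin again leaves the value of a policy unchanged, and fixing its outcome leaves an optimal policy optimal. This proves the lossless clustering theorem for finite-horizon Dec-POMDPs and, with ties broken consistently, for their Bayesian games.

## APPENDIX

We show that the choice of $\pi^*$ in Theorem 2(b) matters. Take one agent, $h=3$, actions $\{0,1\}$ and states $\{\mathit{start},\mathit{wait},0,1\}$. The process begins in *start* and moves to *wait*. From there, action $a$ leads to the absorbing state $a$. The reward is $1$ when the action equals the state, and $0$ otherwise. Observations are independent fair draws from $\{x,y\}$.

At $t=1$ the state is *wait*, so the types $x$ and $y$ are PE. Let $\pi^*$ play $0$ at stages 1 and 2 if the first observation is $x$, and $1$ at both stages if it is $y$. Its value is $1$, which is optimal. However,

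$$Q^{\pi^*}(x,a)=1-a,\qquad Q^{\pi^*}(y,a)=a.$$

The two types have different best responses in $B(\pi^*)$, and merging them lowers the value of that game from $1$ to $1/2$. With the clustered optimal policy $(\pi^*)^x$ in place of $\pi^*$, merging loses nothing.
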